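# Rescaling the direction of negative curvature can cost an interior-point method a tower of exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual linesearch method of Moguerza and Prieto gives its direction of negative curvature the length of the modified Newton direction. We ask what this choice costs. We work in exact arithmetic, with admissible values for the constants of the method and a prescribed primal-dual starting point. For all large $n$ we exhibit a separable concave quadratic on the $n$-dimensional cube, with data of polynomial size, that the method solves only after a number of iterations at least as large as a tower of $\lceil n/2\rceil$ twos. The lower bound holds for every rule that keeps the length below a fixed multiple of that of the Newton direction. If the direction is left as the factorization delivers it, $2n+1$ iterations suffice from the same point. If the barrier update is replaced by a power rule of order greater than two, we obtain an exponential lower bound.

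**Key words.** Primal-dual methods – Negative curvature – Curvilinear search – Worst-case complexity

## 1. Introduction

We study the number of iterations that a linesearch interior-point method needs to find a second-order KKT point of a problem of the form

$$\min_x\ f(x)\quad\text{s.t.}\quad x^L\le x\le x^U, \tag{1}$$

where $f$ is smooth and nonconvex.

Following McCormick [7] and Moré and Sorensen [9], such a method may search along the curve $x+\alpha^2d+\alpha v$. Here $d$ is a modified Newton direction and $v$ is a direction of negative curvature. Newton's equations fix the length of $d$, but nothing fixes that of $v$. This is one reason why Gould et al. [6] choose between the two directions instead of combining them. Moguerza and Prieto [8] keep the curve, obtain both directions from one factorization [5], and rescale $v$ with the norm of $d$. They treat the scale as a practical matter of little theoretical relevance, and their convergence analysis uses the bounds satisfied by the unscaled direction.

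There is a plausible argument for this view. The rescaled direction vanishes at an exact saddle point, but the modified Newton step already doubles a small displacement along an unstable direction; see Paternain et al. [11]. An iterate at distance $\epsilon$ from a saddle should therefore leave it in about $\log(1/\epsilon)$ iterations. The rescaling should be harmless unless the method carries itself extraordinarily close to saddle points. Our question is whether it can do so.

It can, even on a separable concave quadratic over a cube, where every local minimizer is global. From a prescribed starting point, and with the constants listed in Section 4, the rescaled method needs at least a tower of $\lceil n/2\rceil$ twos iterations. The unscaled method needs at most $2n+1$.

The delay comes from two devices that serve fast local convergence (compare [4, 13]): a barrier parameter that falls rapidly with the KKT residual, and a step to the boundary that approaches one as that parameter vanishes. Near a saddle the residual is small, so the barrier parameter collapses. The variable that eventually escapes then lands extremely close to its bound, and this places the iterate extremely close to the next saddle. There the Newton direction is tiny, and so is the rescaled direction.

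The closest earlier result is that of Du et al. [3]. They show that gradient descent can need exponential time on a spline with a chain of saddles, and we borrow their idea that the delay at one saddle lengthens the delay at the next. Their method uses no negative curvature, and their bound holds for random starting points, which ours does not. For interior-point methods, Allamigeon et al. [1] prove exponential lower bounds on linear programs with enormous coefficients, and Wächter and Biegler [12] give an example of failure caused by infeasibility. Our iterates are feasible and our coefficients are at most $n^2$. The polynomial bounds of Ye [14] and of O'Neill and Wright [10] concern methods whose second-order steps do not shrink with the gradient, as is also the case in [2]. We have not found a published lower bound of the present size for a method that computes and follows directions of negative curvature.

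Section 2 introduces the problem and the notation. Sections 3 and 4 specify the iteration. Section 5 contains the results, and Section 6 examines their scope. The proofs are collected in an Appendix.

## 2. Notation and general comments

Our instance of (1) is

$$\min_x\ f(x)=-\tfrac12\sum_{i=1}^n a_ix_i^2\quad\text{s.t.}\quad -1\le x_i\le 1,\qquad a_i=n(n+1-i). \tag{2}$$

Its KKT points form the set $\{-1,0,1\}^n$, and all satisfy strict complementarity. The vertices are global minimizers. Every other KKT point has a free coordinate with curvature at most $-n$.

Each of the $2n$ bounds has a slack $s_i^\pm=1\mp x_i$, a multiplier $z_i^\pm>0$ and a barrier parameter $\mu_i^\pm>0$. Norms are Euclidean, $e$ is a vector of ones, $e_i$ is a coordinate vector, and $m=\|\mu\|$. The merit function is

$$\phi(x)=f(x)-\sum_i\left(\mu_i^+\log s_i^++\mu_i^-\log s_i^-\right). \tag{3}$$

Its gradient $g$, its Hessian $H$ and the primal-dual Hessian $G$ (both matrices are diagonal) have entries

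$$g_i=-a_ix_i+\frac{\mu_i^+}{s_i^+}-\frac{\mu_i^-}{s_i^-},\qquad H_i=-a_i+\frac{\mu_i^+}{(s_i^+)^2}+\frac{\mu_i^-}{(s_i^-)^2},\qquad G_i=-a_i+\frac{z_i^+}{s_i^+}+\frac{z_i^-}{s_i^-}. \tag{4}$$

Let $y\in\mathbb R^{2n}$ contain the products $s_i^\pm z_i^\pm$. The KKT residual is

$$F=(\nabla f(x)+z^+-z^-,\ y). \tag{5}$$

With each bound treated as a separate inequality, the method of [8] takes the following form, for a tolerance $\tau>0$.

> **repeat**
> - Compute $d$, $\hat z$ and $v$ (Section 3.1)
> - Update $x$ by the curvilinear search (Section 3.2)
> - Update $z$ (Section 4.1)
> - Update $\mu$, using the new $x$ and $z$ (Section 4.2)
>
> **until** $\min_iG_i\ge0$ and $\|F\|\le\tau(1+\|\nabla f(x)\|)$

## 3. Computation of the step

### 3.1. The search directions

Since $G$ is diagonal, its factorization is trivial. For a pivot threshold $\pi_0\in(0,1]$, the modified Newton direction and the Newton estimates of the multipliers are

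$$d_i=\frac{-g_i}{\max\{|G_i|,\pi_0\}},\qquad \hat z_i^\pm=\frac{\mu_i^\pm\pm z_i^\pm d_i}{s_i^\pm}. \tag{6}$$

It follows from (4) and (6) that

$$\hat z_i^+-\hat z_i^-=a_i(x_i+d_i)\qquad\text{whenever }G_i\ge\pi_0. \tag{7}$$

Let $l$ be an index that minimizes $G_l$. The direction of negative curvature is $v=\pm\sigma e_l$, with the sign chosen so that $g^Tv\le0$. We set $\sigma=0$ unless $G_l<0$ and $H_l<0$. When both inequalities hold, the length $\sigma$ must be chosen.

- The *unscaled* choice is $\sigma=\sqrt{-G_l}$, the length produced by the factorization [8, (23)].
- The *rescaled* choice is $\sigma=\|d\|$, as in [8, Section 3.4].
- A choice is *tied*, with constant $K$, if in every iteration

$$0\le\sigma\le K\|d\|. \tag{8}$$

A tied choice may depend on the whole history of the run. In particular, (8) covers the rescaled choice together with any tests that shorten or discard $v$, such as those in [8].

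### 3.2. The curvilinear search

Let $\bar\alpha$ be the smallest positive $\alpha$ for which $x(\alpha)=x+\alpha^2d+\alpha v$ meets a bound, or $\infty$ if there is none. Define

$$\delta=\max\{0.995,\,1-m\},\qquad \alpha_{\max}=\min\{\delta\bar\alpha,\,1\}. \tag{9}$$

For a constant $\gamma\in(0,\frac12)$, the step is the first of $\alpha_{\max},\alpha_{\max}/2,\dots$ that satisfies

$$\phi(x(\alpha))-\phi(x)\le\gamma\alpha^2\left(g^Td+\tfrac12H_l\sigma^2\right). \tag{10}$$

As in the analysis of [8, Section 6], no condition on the derivative at the new point is imposed.

## 4. Parameter updates

### 4.1. The multipliers

The new multipliers are $z+\alpha_d(\hat z-z)$, where

$$\alpha_d=\min\Big\{1,\ \delta\min_{i:\ \hat z_i<z_i}\frac{z_i}{z_i-\hat z_i}\Big\}. \tag{11}$$

Here and in Section 4.2, the index $i$ runs over all $2n$ bounds.

### 4.2. The barrier parameters

Each $\mu_i$ is replaced by $\min\{\mu_i,\tilde\mu_i\}$. With $\theta=\min\{\|F\|,\|F\|^2\}$, the vector rule of [8] is

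$$\tilde\mu_i=\min\{\tfrac14,\exp(-1/\theta)\}\,\max\Big\{\theta\,\frac{y_i+\|y\|/\sqrt{2n}}{\|y\|^2},\ \frac{e^Ty}{2n}\Big\}. \tag{V}$$

In the notation of [8], we have taken $\beta_z=1$ and $\beta_y=1/\sqrt{2n}$, which lie in the ranges analyzed there. We have also taken $\beta_m=0$ and $\beta_\mu=1$, as implemented there.

To separate the role of the exponential in (V), we also consider the power rule

$$\tilde\mu_i=\|F\|^r/\sqrt{2n},\qquad r>2. \tag{P}$$

## 5. Theoretical results

The following assumptions hold throughout this section.

- A.1 The method is applied to (2) in exact arithmetic, from $x^0=\nu e_1$ and $z^0=\mu^0=\nu e$, where $\nu=n^{-q}$.
- A.2 The constants $\gamma,\pi_0,\tau,K$ are fixed. Under (P), so are $r$ and a number $\lambda\in(1,r/2)$. The exponent $q$ is sufficiently large in terms of these constants, and $n$ is sufficiently large in terms of them and $q$.

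Under (V) let $\eta=1/10$. Under (P) choose $\eta\in(0,1/10]$ with $r(\frac12-\eta)\ge\lambda(1+\eta)$.

We write $O(t)$ for a quantity bounded in absolute value by $n^ct$, where $c$ is independent of $n$ and $q$. A positive number is *small* if it is at most $\nu^{1/5}$. By A.2, $O(t^\kappa)$ is less than $1/100$ for small $t$ and for each of the fixed exponents $\kappa>0$ used below. Since $m\le\sqrt{2n}\,\nu$, we always have $\delta=1-m$.

When a single coordinate is discussed, we drop its index and reflect it so that $x\ge0$. Then $s=1-x$, $z$ and $\mu$ refer to its near bound, and $\bar s=1+x$, $\bar z$ and $\bar\mu$ to its far bound. The Newton estimates of $z$ and $\bar z$ are $\hat z$ and $\check z$. The coordinate moves *outward* if $g\le0$ and *inward* otherwise. We distinguish two kinds of coordinates:

- A coordinate is *dormant* if $x=0$, $z=\bar z$ and $\mu=\bar\mu$.
- It is *$E$-settled* if $s$, $\bar z$ and $|z-a|$ are all at most $E$.

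The argument is arranged as follows.

- Lemmas 1 and 2 record general properties of the steps and of the barrier updates.
- Lemmas 3 and 4 describe an iteration in which one coordinate moves while the others are settled or dormant.
- Lemma 5 shows that a tied run leaves a saddle slowly, and that the settled coordinates converge superlinearly in the meantime.
- Lemma 6 shows that this accuracy survives the arrival at the next saddle. The lower bounds follow by iterating Lemmas 5 and 6.

**Lemma 1.** *In every iteration the following hold.*

(a) *Each coordinate moves monotonically along $x(\alpha)$. For $\alpha\le\alpha_{\max}$, a slack $s$ becomes at least $ms$, and a displacement $p$ toward a bound raises its barrier term by at most $2\mu(p/s)\log(1/m)$. For $\alpha=\delta\bar\alpha$, a slack $s$ that determines $\bar\alpha$ becomes at most $2ms$.*

(b) *Every bound satisfies $\mu\ge m/(4n)$ and $s\ge m\mu/(2a)\ge m^3$, both before and after the barrier update.*

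(c) *If every multiplier $z$ has Newton estimate at least $-\kappa z$, with $\kappa\ge0$, then $\alpha_d\ge\delta/(1+\kappa)$.*

(d) *A dormant coordinate has $d=0$ and $\hat z=\check z=\mu$. It remains dormant unless its index is $l$.*

Let $\psi(\epsilon)=\exp(-1/\epsilon)$ under (V), and $\psi(\epsilon)=\epsilon^r$ under (P).

**Lemma 2.** *Let $\epsilon$ be small.*

(a) *If $\|F\|\le\epsilon$ and $\|y\|\ge m^3$, then $m\le\psi(\epsilon)$ after the barrier update.*

(b) *The update leaves $\mu$ unchanged if $\|F\|\ge1$, or if $\|F\|\ge\epsilon^{1/4}$ and $m\le\psi(\epsilon)$.*

By Lemma 1(b), the condition on $\|y\|$ holds whenever some coordinate is $\epsilon$-settled.

Condition (10) is a sum over the coordinates. Let $D_i(\alpha)$ be the contribution of coordinate $i$ to its left side minus its right side, so that (10) reads $\sum_iD_i(\alpha)\le0$.

**Lemma 3.** *Let $E$ be small and $m\le E^{1+\eta}$. An $E$-settled coordinate satisfies*

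$$G\ge\frac a{2s},\qquad d=s-\frac\mu a+O(E(s+\mu)),\qquad \hat z>0,\qquad \check z\ge-O(E)\,\bar z. \tag{12}$$

*It does not reach a bound while $\alpha^2<1-O(E)$. After the iteration it is still $E$-settled, and it is also $E'$-settled for $E'=(1-\min\{\alpha^2,\alpha_d\})E+O(E^{1+\eta})$. For $\alpha\le\alpha_{\max}$,*

$$D(\alpha)\le\alpha^2\big(\mu^2/(as)+O(E)\big).$$

Let $S$ be the sum of $\mu^2/(as)$ over the settled coordinates. Lemma 1(b) and the Cauchy–Schwarz inequality give $S\le2\sqrt n$.

**Lemma 4.** *Let $E$ be as in Lemma 3. Suppose that the coordinates $i<j$ are $E$-settled, those with $i>j$ are dormant, and coordinate $j$ has $z/s<n/2$ and $\bar z\le1$. Then $l=j$.*

(a) *If coordinate $j$ moves outward, then $0\le d\le2.1$ and $\alpha_d\ge0.3$.*

(b) *If $100\,m\log(1/m)\le axs$, it moves outward with $0.99x\le d\le2.1x$. Moreover, (10) holds for every $\alpha\le\alpha_{\max}$ such that*

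$$0.4\,ax\,(\alpha^2d+\alpha\sigma)\ge\alpha^2(S+O(E)). \tag{13}$$

*If $x\ge1/4$, then (13) holds for all $\alpha$.*

Let $\epsilon_1=\nu^{(1/2-\eta)/2}$. Suppose that $u\le\epsilon\le\epsilon_1$ and $u\le\nu^{1/2}$. We say that the run is *at saddle $j$ with accuracy $(\epsilon,u)$* if

- the coordinates $i<j$ are $\epsilon$-settled, $|x_j|\le\epsilon$, and the coordinates $i>j$ are dormant;
- the multipliers of all coordinates $i\ge j$ are at most $u$;
- $m\le\psi(\epsilon)$.

The next lemma provides constants $c_1,c_2\in(0,1)$ that depend only on $K$ and $\eta$. Define

$$w(\epsilon)=\max\{\psi(\epsilon)^{1/(1+\eta)},\ \exp(-\epsilon^{-c_2})\}. \tag{14}$$

This function is increasing. By A.2 and the choice of $\eta$, it satisfies $w(\epsilon)\le\min\{\epsilon,\nu^{1/2}\}$ for $\epsilon\le\epsilon_1$.

**Lemma 5.** *Let a tied run be at saddle $j$ with accuracy $(\epsilon,u)$, and put $w=w(\epsilon)$. Then $|x_j|\le1/4$ for at least $c_1\log_2(1/\epsilon)$ further iterations.*

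*Up to and including the first iterate with $|x_j|>1/4$, the coordinates $i>j$ stay dormant and the multipliers of coordinate $j$ stay at most $\max\{u,w\}$. At that iterate, if it exists, the coordinates $i<j$ are $w$-settled and the multipliers of the coordinates $i>j$ are at most $w$.*

**Lemma 6.** *In the setting of Lemma 5, suppose that $|x_j|$ eventually exceeds $1/4$, and put $\zeta=\max\{u,w\}$.*

*If $j<n$, then after finitely many iterations the run is at saddle $j+1$ with accuracy $(\zeta^{1/2-\eta},w)$. Until then $|x_n|\le1/4$ and $G_n<0$. If $j=n$, the method stops after finitely many iterations, with $|x_i|\ge1-1/n$ for all $i$.*

The multipliers of coordinate $j$ are the only errors that Lemma 5 does not reduce. For this reason each exponentiation takes two saddles. Let $T(1)=2$ and $T(k+1)=2^{T(k)}$.

**Theorem 1.** *Assume A.1 and A.2, and let $\sigma$ be tied. Then $|x_n|\le1/4$, and the method does not stop, during at least the first*

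- *$T(\lceil n/2\rceil)$ iterations under rule (V);*
- *$\lambda^{n/2}$ iterations under rule (P).*

A tied run started exactly at a saddle never moves, so one might suspect that Theorem 1 merely describes a stall. For the rescaled choice and rule (V) it does not.

**Theorem 2.** *Assume A.1 and A.2, and use the rescaled choice with rule (V). Then the method stops after finitely many iterations, with $|x_i|\ge1-1/n$ for all $i$.*

The last result shows that the delay disappears when only the length of $v$ is changed.

**Theorem 3.** *Assume A.1 and A.2, and use either barrier rule. With the unscaled choice, or with $\sigma=\max\{\|d\|,\sqrt{-G_l}\}$, the method stops after at most $2n+1$ iterations, with $|x_i|\ge1-1/n$ for all $i$.*

## 6. Analysis of the results

The lower bounds do not come from a poor direction. In (2) the direction $v$ is always along an exact eigenvector for the smallest eigenvalue of $G$.

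Several restrictions should be kept in mind:

- The experiments in [8] use $\beta_z=\beta_y=0$, other initial values for $z$ and $\mu$, and floating-point arithmetic. We make no claim about that configuration.
- We have no lower bound for power rules with $r\le2$.
- Theorem 3 concerns this problem and starting point only.
- The starting point lies on a line of symmetry. Such points are where a method most needs negative curvature, but we prove nothing about the primal-dual method from random starting points.

For the classical primal barrier method, a single exponential can be obtained from a whole interval of starting points. Assumptions A.1 and A.2 are not used in the next result.

**Proposition 1.** *Apply the iteration of Section 3 to $\min\{-x^2/2:\ |x|\le1\}$, with a scalar $\mu$ and with the multipliers reset to $\mu/s^\pm$ before each iteration. Let $\mu$ take the successive values $4^{t-1},4^{t-2},\dots$, one per iteration, and let $|x^0|\le1/4$.*

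*With a tied choice, $|x|\le1/4$ for at least $(3^t-1)/\log_2(4+3K)$ iterations. With the unscaled choice, $|x|\ge1/16$ after iteration $t+1$.*

## 7. Conclusions

The length of the direction of negative curvature can determine the complexity of an interior-point method. If that length is tied to the Newton direction, a fast barrier update and a long step to the boundary can deliver the iterates to successive saddles with ever greater precision. On problem (2), this makes the difference between $2n+1$ iterations and a tower of height $\lceil n/2\rceil$.

The remedy on this problem is inexpensive: the rescaling should be allowed to lengthen the direction obtained from the factorization, but not to shorten it.

## A. Appendix

### A.1. Proof of Lemma 1

(a) The numbers $d_l$ and $v_l$ cannot have opposite signs. Hence coordinate $i$ moves in one direction, by $p(\alpha)=\alpha^2|d_i|+\alpha|v_i|$. The bounds on the slacks follow from
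$$\delta^2p(\bar\alpha)\le p(\delta\bar\alpha)\le\delta p(\bar\alpha).$$
The bound on the barrier term follows from the convexity of $-\log(1-t)$ on $[0,\delta]$.

(b) Under either rule, the largest and smallest components of $\tilde\mu$ have ratio at most $1+\sqrt{2n}$. This property is preserved by componentwise minima, so $\mu\ge m/(4n)$.

The inequality $s\ge m\mu/(2a)$ holds initially and is preserved when the barrier parameters decrease. A slack $s>1/2$ becomes at least $m/2$. A slack $s\le1/2$ can decrease only if its coordinate moves outward. In that case $\mu/s\le a+\bar\mu\le2a$, so the new slack is at least $ms\ge m\mu/(2a)$. Finally, $m\mu/(2a)\ge m^2/(8n^3)\ge m^3$.

Parts (c) and (d) follow from (11), from (6), and from the symmetry of the barrier rules. □

### A.2. Proof of Lemma 2

Both parts are immediate for (P). Under (V) and the hypotheses of (a), we have $\tilde\mu_i\le2\exp(-1/\epsilon^2)/m^3$. The new value $m'$ is at most $m$, so
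$$(m')^4\le3\sqrt n\,\exp(-1/\epsilon^2)\le\exp(-4/\epsilon).$$

For (b), the inequality $\|y\|\le\|F\|$ gives
$$\tilde\mu_i\ge\min\{\tfrac14,\exp(-1/\theta)\}\,\min\{1,\|F\|\}/\sqrt{2n}. \tag{15}$$
The right side exceeds $\nu$ if $\|F\|\ge1$. It exceeds $\exp(-1/\epsilon)$ if $\|F\|\ge\epsilon^{1/4}$. □

### A.3. Proof of Lemma 3

From (4),
$$G=\frac as\,(1+O(E)),\qquad -g=a(1+O(E))-\frac\mu s.$$
This gives the first two relations in (12). In particular $d=O(E)$ and $v$ has no component here. If $d>0$, then $\mu\le2as$, and so $d\le s(1+O(E))$. This proves the claim about reaching a bound.

By (6) and (7), the numbers $s-d$, $\check z$ and $\hat z-a$ are all $O(E^{1+\eta})$, and $\check z\ge-|d|\bar z$. The new values of $s$, $\bar z$ and $z-a$ are convex combinations of the old values and these three numbers. This proves the remaining relations in (12) and the claims about being settled.

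The quadratic term and the far barrier term change by $\alpha^2O(E)$. The near barrier term can increase only if $d>0$. By Lemma 1(a), the increase is then at most $4\alpha^2m\log(1/m)=\alpha^2O(E)$. Lastly, $|g|\le\max\{a+1,\mu/s\}$, so
$$-\gamma gd\le\frac{g^2}{2G}\le\frac{\mu^2}{as}+O(E).\qquad\square$$

### A.4. Proof of Lemma 4

We have $-a_j\le G_j<-a_j+n/2+1$. Hence $G_j<0$, and $G_j<-a_i\le G_i$ for $i>j$. The settled coordinates have $G_i>0$, so $l=j$. Also $0.49a\le|G|\le a$ for coordinate $j$.

(a) If $g\le0$, then $0\le d\le(a+1)/(0.49a)\le2.1$. Thus $\hat z>0$ and $\check z\ge-2.1\bar z$. Lemma 1(c) and (12) give $\alpha_d\ge0.3$.

(b) The hypothesis gives $0.99ax\le-g\le1.01ax$, and hence the bounds on $d$. Put $p=\alpha^2d+\alpha\sigma$. By Lemma 1(a), the $j$-th term of $\phi$ changes by at most $-0.98axp-ap^2/2$. Since $H\ge-a$, the $j$-th term on the right side of (10) is at least $-\frac12(1.01axp+ap^2/2)$. Therefore $D_j\le-0.4axp$.

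Dormant coordinates contribute nothing, and Lemma 3 bounds the other contributions. So (13) implies (10). If $x\ge1/4$, the left side of (13) is at least $\alpha^2n/50$, which exceeds $\alpha^2(2\sqrt n+1)$. □

### A.5. Proof of Lemma 5

*Growth of $x_j$.* Note that $m\le\epsilon^2$, so the coordinates $i<j$ remain $\epsilon$-settled by Lemma 3. Suppose that $|x_j|\le1/4$ and that the multipliers of coordinate $j$ are at most $\epsilon$. Then $l=j$, $G_j=-a_j+O(\epsilon)$, and
$$\|d\|\le1.1|x_j|+O(\epsilon)\le0.3,\qquad \hat z_j^\pm\le\tfrac43m+0.4z_j^\pm. \tag{16}$$
By induction, these multipliers stay at most $\max\{u,4\psi(\epsilon)\}\le\max\{u,w\}$.

Let $R=3+2K$. By (8) and (16), the quantity $\max\{|x_j|,\epsilon^{1/2}\}$ grows by a factor of at most $R$ per iteration. This gives $c_1$. The same bounds and Lemma 3 show that $\alpha_{\max}\ge1/(2R)$.

From now on we consider the iterations with $\epsilon^{1/8}\le|x_j|\le1/4$. Lemma 4(b) applies to them, so $|x_j|$ increases. By Lemma 2(b), they do not change the barrier parameters.

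*Rejected steps.* Call a settled coordinate *lagging* if $s<\mu^2\epsilon^{-1/2}$. A coordinate that is not lagging cannot become so. To see this, suppose that $d>0$.

- If $s\le\mu\epsilon^{-1/2}$, then by (12) the new slack is at least $s-d\ge\mu/(2a)$.
- Otherwise the new slack is at least $ms>\mu^2\epsilon^{-1/2}$.

Thus the iterations at the end of which some coordinate is lagging form an initial segment. In any finite initial part of this segment, one coordinate lags throughout. By (12) it has $d\le-\mu/(2a)$, so over that part
$$\sum\alpha^2\le2a\mu\epsilon^{-1/2}=O(\epsilon^{3/2}).$$
In each of these iterations $\alpha<\alpha_{\max}$, so the step $2\alpha$ was rejected. The failure of (13) at $2\alpha$ gives $\alpha\sigma=O(\alpha^2\epsilon^{-1/8})$. The whole segment therefore moves $x_j$ by $O(\epsilon^{11/8})$.

Consequently $|x_j|\le2R^2\epsilon^{1/8}$ at the first of our iterates with no lagging coordinate. From then on $S\le\epsilon^{1/2}$ and $x_j^2\ge\epsilon^{1/4}$. So (13) holds, and $\alpha=\alpha_{\max}$.

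*Superlinear convergence.* If $|x_j|$ ever exceeds $1/4$, there are at least $c\log(1/\epsilon)$ iterations with no lagging coordinate and $|x_j|\le\epsilon^{1/16}$, where $c>0$ depends only on $K$.

Consider one of them. Let $E\in[m^{1/(1+\eta)},\epsilon]$ be such that the coordinates $i<j$ are $E$-settled and the dormant multipliers are at most $E$. Coordinate $j$ is far from its bounds, so Lemma 3 gives $\alpha^2\ge1-O(E)$.

We also have $\alpha_d\ge1-O(E)$, unless $\alpha_d<1$ is determined by the far multiplier $\bar z$ of coordinate $j$. In that case $\bar z$ becomes $m\bar z\le m$. It then stays at most $m$, because $\check z\le m$. In the later iterations under consideration,
$$\bar zd\le3m\epsilon^{1/16}\le m/(4n)\le\bar\mu,$$
so $\check z\ge0$. Hence $\alpha_d\ge1-O(E)$ in all but at most one of these iterations.

By Lemmas 1(d) and 3, each of the other iterations allows $E$ to be replaced by
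$$\max\{E^{1+\eta/2},\ m^{1/(1+\eta)}\}.$$
The exceptional iteration preserves $E$. Starting from $E=\epsilon$, we reach $E\le w$ for a suitable $c_2$. The same two lemmas show that this bound persists. □

### A.6. Proof of Lemma 6

We start at the first iterate with $|x_j|>1/4$, and unindexed symbols refer to coordinate $j$. Since $m\le w^{1+\eta}$, we have $4m\le w$ and $m\log(1/m)\le\zeta$. The coordinates $i<j$ remain $\zeta$-settled.

Let $k^*$ be the first iteration from here on that starts with $z/s\ge n/2$. Before $k^*$, Lemma 4 keeps the coordinates $i>j$ dormant, provided $\bar z\le1$. Outward steps have $\check z\le m$, so they keep $\bar z\le\zeta$.

*Step 1: the coordinate moves outward before $k^*$.* Suppose that $k\le k^*$ is the first iteration with $g>0$. Then $\mu/s>a/4$. Denote values in iteration $k-1$ by primes. Lemma 1(a) gives
$$s'\le s/m'<4/a.$$
Hence $\hat z'\ge\mu'/s'\ge a\mu/4$, and Lemma 4(a) gives $z\ge a\mu/14$. It follows that $z/s\ge a^2/56\ge2a$, so $k=k^*$. Moreover,
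$$G\ge\frac z{2s},\qquad |d|\le\frac{2\mu}z\le\frac{28}n\qquad\text{if iteration $k^*$ is inward.} \tag{17}$$

*Step 2: $k^*$ is finite, and it starts with $s=O(\zeta)$ and $z=O(1)$.* While $k<k^*$ and $s\ge\zeta$, Lemma 4(b) gives $\alpha=\alpha_{\max}$. If this step is limited by coordinate $j$, the new slack is at most $2m$. Otherwise $\alpha^2\ge1-O(\zeta)$, and $x$ is multiplied by at least $1.9$.

So at most two iterations start with $1/4<x<0.6$. They keep $z=O(\zeta)$, by (6). Consider the first iterate with $x\ge0.6$. If it has $z/s\ge n/2$ or $s<\zeta$, then $s=O(\zeta)$. If not, $x$ cannot be multiplied by $1.9$, so the next slack is at most $2m$. By Step 1, the slack does not increase before $k^*$.

Once $s=O(\zeta)$, an outward iteration with $\max\{|G|,\pi_0\}\le a$ has $\mu/s\ge n/4$ or $d\ge1/2$. By (6),
$$\hat z\ge\min\{n/4,\ z/(2s)\}. \tag{18}$$
Since $\alpha_d\ge0.3$, each further iteration before $k^*$ either doubles $z$ or produces $z/s\ge n/2$. Thus $k^*$ is finite. In iteration $k^*-1$ we have $z<n$, $\mu/s\le2a$ and $zd/s\le1.05n$, which gives $z=O(1)$ at the start of $k^*$.

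*Step 3: iteration $k^*$.* We have $d=O(1)$, from (17) if the step is inward and from $d\le(a+1)/\pi_0$ otherwise. Hence $\check z=O(\zeta)$.

We also have $n/4\le\hat z=O(1)$. If $G\ge\pi_0$, this follows from (7) and (17). If $G<\pi_0$, the step is outward and $n/2\le z/s\le a+1$, so it follows from (6) and (18). Lemma 1(c) gives $1/\alpha_d=O(1)$. The new multiplier $z$ and its reciprocal are therefore both $O(1)$, and the new $\bar z$ is $O(\zeta)$.

Next we show that $p=\alpha^2|d|$ is $O(\zeta)$. For an outward step, $p\le s$. For an inward step we use the fact that $\phi$ does not increase, and bound the changes in its terms from below.

- The barrier terms decrease by at most $O(m\log(1/m))$, by Lemma 1(b).
- The quadratic terms of the settled coordinates decrease by at most $O(\zeta)$.
- The quadratic term of coordinate $j$ increases by at least $ap/2$.
- If $j<n$, the quadratic term of coordinate $j+1$ decreases by at most $\frac12aK^2(p|d|+O(\zeta^2))$. By (17), this is at most $ap/4+O(\zeta^2)$.

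No other coordinate moves, so $p=O(\zeta)$. In either case the new slack is $O(\zeta)$.

Among the dormant coordinates only $j+1$ can have been moved. By (8), its displacement is at most
$$K\sqrt{p|d|}+O(\zeta)=O(\zeta^{1/2}).$$

*Step 4: iteration $k^*+1$.* Now $G\ge z/(2s)$, so $d=O(\zeta)$, and (7) gives $\hat z=a+O(\zeta)$. The whole Newton direction has norm $O(\zeta^{1/2})$. Lemma 1(c) gives $\alpha_d\ge1-O(\zeta^{1/2})$.

After this iteration, coordinate $j$ is $O(\zeta^{1/2})$-settled. If $j<n$, then $x_{j+1}=O(\zeta^{1/2})$ and the later coordinates are still dormant. The multipliers of all coordinates $i>j$ have stayed at most $w$, by Lemma 1(d) and the second estimate in (16).

Thus $\|F\|=O(\zeta^{1/2})\le\zeta^{1/2-\eta}$, and Lemma 2(a) completes the proof for $j<n$. If $j=n$, the stopping test now holds. It cannot have held before iteration $k^*$, because $G_n<0$ there. □

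### A.7. Proof of Theorem 1

In the first iteration $l=1$ and $\|d\|=O(\nu)$. Afterwards $x_1$, all multipliers and $\|F\|$ are $O(\nu)$, and $\|y\|\ge\nu\ge m^3$. By Lemma 2(a), the run is at saddle 1 with accuracy $(\epsilon_1,u_1)$, where $u_1=\nu^{1/2}$.

If $|x_j|$ never exceeds $1/4$ after the run has reached some saddle $j$, the theorem holds by Lemma 5. Otherwise Lemma 6 takes the run through all $n$ saddles, with accuracies
$$u_{j+1}=w(\epsilon_j),\qquad \epsilon_{j+1}=\max\{u_j,u_{j+1}\}^{1/2-\eta}.$$
Since $u_2\le u_1$ and $w$ is increasing, both sequences are nonincreasing by induction. Hence
$$\epsilon_{j+2}=w(\epsilon_j)^{1/2-\eta}. \tag{19}$$

Let $b_j=c_3\log_2(1/\epsilon_j)$, where $c_3=\min\{c_1,c_2/2\}$. By Lemma 5, the run spends at least $b_n$ iterations at saddle $n$, with $|x_n|\le1/4$ and $G_n<0$. Note that $b_1\to\infty$ as $n\to\infty$.

Under (V) we have $w(\epsilon)=\exp(-\epsilon^{-c_2})$ for small $\epsilon$. Then (19) gives
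$$b_{j+2}\ge0.4\,c_3\,2^{2b_j}\ge2^{b_j}.$$
As $b_1\ge2$, it follows that $b_n\ge T(\lceil n/2\rceil)$.

Under (P) we have $w(\epsilon)=\epsilon^{r/(1+\eta)}$ for small $\epsilon$, so $b_{j+2}\ge\lambda b_j$. As $b_1\ge\lambda$, it follows that $b_n\ge\lambda^{n/2}$. □

### A.8. Proof of Theorem 2

By Lemma 6, it is enough to show that a run at saddle $j$ cannot keep $|x_j|\le1/4$ forever. Suppose that it does.

We first check that (10) holds for all $\alpha\le m^{2/3}$. For a settled coordinate, (12) and Lemma 1(b) give $\alpha^2|d|\le s/2$. Taylor's theorem then gives
$$D(\alpha)\le-\frac{\alpha^2ad^2}{4s}+\frac{3m\alpha^4d^2}{s^2}\le0,$$
because $m\alpha^2/s=O(m^{1/3})$. Along the displacement $p$ of coordinate $j$, the second derivative of $\phi$ is at most $-a/2$. Hence
$$D_j\le-|g|p-\tfrac14ap^2+\tfrac12\left(|g|p+\tfrac12ap^2\right)\le0.$$
The accepted step is therefore at least $m^{2/3}/2$, and it moves $x_j$ by at least $m^{2/3}\|d\|/2$.

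*Case 1: $|x_j|\ge2m$ at some iterate.* From then on the coordinate moves outward, with $|d_j|\ge|x_j|/2$. By (5), $\|F\|\ge a_j|x_j|/4$. Then (15) keeps $m$ bounded away from zero, and $|x_j|$ grows geometrically. This is a contradiction.

*Case 2: $|x_j|<2m$ at every iterate.* Then $j\ge2$, since at saddle 1 we have $x_1\ge\nu>2m$. Every step moves $x_j$ by less than $4m$, so $\|d\|<8m^{1/3}$. By (12), every settled coordinate has
$$s=O(m^{1/3})\qquad\text{at the start of every iteration.} \tag{20}$$
Lemma 1(c) gives $\alpha_d\ge1-O(m^{1/3})$. By (6) and (7), the residual at the next iterate is $O(m^{1/3})\le m^{1/4}$. Lemma 2(a) then reduces $m$ to some $m'\le\exp(-m^{-1/4})$.

The new slack of coordinate 1 is at least $m^3$, by Lemma 1(b). By (20), it is also $O((m')^{1/3})$. These two bounds are incompatible. □

### A.9. Proof of Theorem 3

Let $m=\sqrt{2n}\,\nu$ and $E=m^{1/2}$. We claim that, for $1\le j\le n+1$, iteration $2j-1$ starts in the following state.

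- The barrier parameters and the coordinates $i\ge j$, with their multipliers, have their initial values.
- The coordinates $i\le j-2$ are $E$-settled.
- If $j\ge2$, coordinate $j-1$ has $m^2/2\le s\le4m^2$ and $\nu/(8m)\le z\le11$.
- All far multipliers are at most $2\nu$.

This is true for $j=1$. Assume it for some $j$.

*Iteration $2j-1$.* Coordinate $j-1$, if present, has $G\ge z/(2s)$ and $0<g\le\nu/s$. So it moves inward, with $|d|\le16m$ and $|gd|\le32$. The whole Newton direction has norm $O(E)$.

By (6) and (7), all Newton estimates of the multipliers are positive, so $\alpha_d\ge\delta$. Whatever the primal step, coordinate $j-1$ becomes $O(m)$-settled, and the far multipliers stay at most $2\nu$. If $j=n+1$, all coordinates are now $E$-settled, and the stopping test holds.

If $j\le n$, then $l=j$. Under either choice of length, $\sigma=\sqrt{-G_j}\ge\sqrt n/2$. So coordinate $j$ determines $\bar\alpha\le1/\sigma$. At $\alpha=\alpha_{\max}$ its slack lies in $[m/2,2m]$, and $D_j\le-a_j/4+1$. The other coordinates contribute at most $\alpha^2(2\sqrt n+17)\le1$. Hence $\alpha_{\max}$ is accepted. The multipliers of coordinate $j$ remain at most $2\nu$.

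*Iteration $2j$, for $j\le n$.* Coordinate $j$ has $z/s\le4$, so $l=j$. Since $H_j\ge\nu/(4m^2)-a_j>0$, we have $\sigma=0$.

Lemma 4(b) applies, because $axs\ge nm/4$ and $\log(1/m)\le q\log n$. Thus $\alpha=\alpha_{\max}$, and this step is limited by coordinate $j$. The new slack lies in $[m^2/2,4m^2]$. By (6),
$$\frac\nu{2m}\le\hat z\le\frac{11\nu}m,\qquad \check z\le\nu.$$
Since $\alpha_d\ge0.3$, the new multipliers satisfy the claimed bounds.

After each of the two iterations, $\|F\|\ge a_j|x_j|-12\ge1$. By Lemma 2(b) the barrier parameters do not change, and by Lemma 1(d) the dormant coordinates keep their initial values. This completes the induction.

The method cannot stop before the end of iteration $2n$, because $G_n<0$ until then. It stops at the latest after iteration $2n+1$. □

### A.10. Proof of Proposition 1

Here $G=H$. In the first $t$ iterations $\mu\ge1$, so $H\ge1$ and
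$$x+d=\frac{4\mu x^3}{2\mu(1+x^2)-(1-x^2)^2},\qquad 2|x+d|\le(2|x|)^3.$$
The point $x+d$ lies between $0$ and $x$, and $H$ increases with $|x|$. Hence $\alpha_{\max}=1$ and $\phi(x+d)\le\phi(x)+gd/2$, so the unit step is accepted. After $t$ iterations, $2|x|\le2^{-3^t}$.

In later iterations $\mu\le1/4$. For $|x|\le1/4$ we then have $|g|\le|x|$ and
$$-1+2\mu\le H\le-1+2.42\mu\le-0.39.$$
So $|d|\le3|x|$, and a tied step multiplies $|x|$ by at most $4+3K$. This proves the first claim.

With the unscaled choice, $\sigma\ge0.6$ in iteration $t+1$. The bounds on $H$ show that (10) holds whenever $|x(\alpha)|\le1/4$. So either $\alpha_{\max}$ is accepted, or twice the accepted step leaves $[-1/4,1/4]$. The motion is outward, and halving $\alpha$ divides the displacement by at most four. In both cases the new point satisfies $|x|\ge1/16$. □

## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* **2**, 140–178 (2018)
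2. Curtis, F.E., Robinson, D.P.: Exploiting negative curvature in deterministic and stochastic optimization. *Math. Program.* **176**, 69–94 (2019)
3. Du, S.S., Jin, C., Lee, J.D., Jordan, M.I., Póczos, B., Singh, A.: Gradient descent can take exponential time to escape saddle points. In: *Advances in Neural Information Processing Systems* 30, 2017
4. El-Bakry, A.S., Tapia, R.A., Tsuchiya, T., Zhang, Y.: On the formulation and theory of the Newton interior-point method for nonlinear programming. *J. Optim. Theory Appl.* **89**, 507–541 (1996)
5. Forsgren, A., Murray, W.: Newton methods for large-scale linear equality-constrained minimization. *SIAM J. Matrix Anal. Appl.* **14**, 560–587 (1993)
6. Gould, N.I.M., Lucidi, S., Roma, M., Toint, Ph.L.: Exploiting negative curvature directions in linesearch methods for unconstrained optimization. *Optim. Methods Softw.* **14**, 75–98 (2000)
7. McCormick, G.: A modification of Armijo's step-size rule for negative curvature. *Math. Program.* **13**, 111–115 (1977)
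8. Moguerza, J.M., Prieto, F.J.: An augmented Lagrangian interior-point method using directions of negative curvature. *Math. Program.* **95**, 573–616 (2003)
9. Moré, J.J., Sorensen, D.C.: On the use of directions of negative curvature in a modified Newton method. *Math. Program.* **16**, 1–20 (1979)
10. O'Neill, M., Wright, S.J.: A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees. *IMA J. Numer. Anal.* **41**, 84–121 (2021)
11. Paternain, S., Mokhtari, A., Ribeiro, A.: A Newton-based method for nonconvex optimization with fast evasion of saddle points. *SIAM J. Optim.* **29**, 343–368 (2019)
12. Wächter, A., Biegler, L.T.: Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.* **88**, 565–574 (2000)
13. Yamashita, H., Yabe, H.: Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization. *Math. Program.* **75**, 377–397 (1996)
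14. Ye, Y.: On the complexity of approximating a KKT point of quadratic programming. *Math. Program.* **80**, 195–211 (1998)
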